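\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf An elementary proof of the distributed approximation of tail empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data for a tail risk analysis are spread over a growing number of machines, the tail
empirical processes of all machines have to be approximated at once. Chen, Li and Zhou obtained
such a weighted approximation from inequalities of Koml\'os--Major--Tusn\'ady type. We give a
short proof of their theorem, under the same conditions and for the same weights, that quotes no
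strong approximation or coupling result. It uses only a crude unweighted coupling, which we derive
from one integration by parts and Minkowski's inequality. The same coupling gives the expansions
of the oracle and the averaged tail quantile processes. We also show that the machine-wise
quantile expansion, with the same Brownian motions, needs a stronger restriction on the number of
machines than was originally stated.
\end{abstract}

\section{Introduction}

Estimates of tail risk rest on the few largest observations of a sample, so there is much to gain
from using several sources of data. Often the sources cannot be merged, for reasons of
confidentiality or size. A divide and conquer algorithm then computes an estimate on each machine
and averages the results. The average has the \emph{oracle property} if it behaves asymptotically
like the estimate from the merged sample.

For the Hill estimator, this property was studied by \cite{CLZ22} and \cite{DPS}. To treat many
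estimators together, \cite{CLZ} worked with the tail empirical process. Their main theorem extends
the weighted Gaussian approximation of \cite{DHL} from one sample to $m\to\infty$ subsamples, with
an error that is $o_P(m^{-1/2})$ on all machines simultaneously. Unweighted approximations for a
growing number of empirical processes go back to \cite{BE}.

The difficulty is the accuracy required. If each machine uses $k$ tail observations, then $m$ may
be almost as large as $k$, and the exceedance counts must be matched by a Gaussian process to
within an arbitrarily small power of $k$. \cite{CLZ} prove a tail inequality for the weighted
error on one machine, under three auxiliary rate conditions, by invoking inequalities of the type
of \cite{KMT}, henceforth KMT. We know of no other proof. The KMT inequalities in turn rest on a
sharp coupling of the binomial and normal laws, such as Tusn\'ady's lemma \citep{BM,CP}, and on
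exponential bounds for sums of dependent errors.

In this paper we prove the theorem directly, with three simplifications.
\begin{enumerate}[label=(\roman*)]
\item \emph{No weighted inequality is needed.} With high probability no machine has an
observation much beyond the expected position of the overall maximum. Up to that position, the
weight can be replaced by its largest value. This already gives the optimal range of weights.
\item \emph{No exponential bound is needed.} A factor $k^{\varepsilon}$ can be lost. The errors
in the dyadic construction can therefore be added by Minkowski's inequality, whatever their
dependence.
\item \emph{No estimate of binomial tails is needed.} The required moment bound for the
binomial--normal coupling follows from one integration by parts.
\end{enumerate}
Apart from the second order inequality that defines the normalizing functions, the proof uses only
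textbook moment bounds.

Several ingredients are borrowed. The dyadic construction is that of KMT; see
\citet[Chapter 10]{Pollard} for an exposition. Treating separately the region without
observations is a familiar device for weighted empirical processes, see e.g.\ \cite{CCHM}. The
moment bound in (iii), the uniform smoothing of the binomial law and the formula for its Stein
kernel are due to \cite{Chatterjee}, who constructs the coupling by a fixed point theorem.
\cite{Krishnapur} gives combinatorial and Markov chain alternatives. \citet[Proposition 3.4]{LNP}
and \cite{LA} obtain coupling bounds from Stein kernels by Gaussian interpolation. What we add at
this step is the observation that Chatterjee's moment computation can be done directly on the
monotone coupling.

Section \ref{sec:emp} states the theorem and the coupling behind it. Section \ref{sec:quant}
turns to tail quantile processes, where one assertion of \cite{CLZ} needs a correction. Section
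\ref{sec:het} covers unequal subsample sizes, and Section \ref{sec:disc} concludes. The proofs are
in the Supplementary Material at the end. Sections \ref{S1}--\ref{S3} there form the complete
proof of the main theorem.

We write $\|\cdot\|_p$ for the $L^p$ norm, where $p$ is always a positive even integer, and $[x]$
for the integer part of $x$. Constants $C$ may change from line to line and do not depend on the
sample sizes. Expressions in $\gamma$ are read as limits when $\gamma=0$. Results of \cite{CLZ}
are numbered as in the arXiv version.

\section{Distributed Tail Empirical Process}\label{sec:emp}

Consider $N=nm$ independent observations with distribution function $F$, of which machine $j$
holds $X_1^{(j)},\dots,X_n^{(j)}$. Let $U=\{1/(1-F)\}^{\leftarrow}$ be the left-continuous
inverse. We assume the second order condition with $\gamma\in\mathbb{R}$ and $\rho<0$: for a
positive function $a$ and a function $A\to0$ of eventually constant sign,
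\begin{equation}\label{soc}
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right\}
=\frac1\rho\left(\frac{x^{\gamma+\rho}-1}{\gamma+\rho}-\frac{x^\gamma-1}{\gamma}\right),\qquad x>0.
\end{equation}
As in \cite{CLZ}, the normalizing functions $a_0\sim a$, $A_0\sim A$ and $b_0$ are those of
\citet[Corollary 2.3.7]{HF}. For all $\varepsilon,\delta>0$ there is a $t_0$ such that, whenever
$t,tx\ge t_0$,
\begin{equation}\label{unif}
\left|\frac1{A_0(t)}\left\{\frac{U(tx)-b_0(t)}{a_0(t)}-\frac{x^\gamma-1}{\gamma}\right\}-\Psi(x)\right|
\le\varepsilon x^{\gamma+\rho}\max(x^\delta,x^{-\delta}).
\end{equation}
Here $\Psi(x)=x^{\gamma+\rho}/(\gamma+\rho)$ if $\gamma+\rho\ne0$, and $\Psi(x)=\log x$ otherwise.

The integers $m,n,k$ tend to infinity with $N$, and $k/n\to0$. They are subject to the following
conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\sqrt{km}\,A(n/k)=O(1)$.
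\item\label{A2} $\eta:=\liminf_{N\to\infty}\log k/\log m-1>0$.
\item\label{A3} $km(\log k)^2/n=O(1)$.
\end{enumerate}
The tail empirical processes of machine $j$ and of the oracle sample are
\[
Y_n^{(j)}(x)=\frac1k\#\left\{i:X_i^{(j)}>a_0(n/k)x+b_0(n/k)\right\},\qquad
Y_N(x)=\frac1m\sum_{j=1}^mY_n^{(j)}(x).
\]
Fix $x_0>-1/(\gamma\vee0)$ and put
\[
z(x)=(1+\gamma x)^{-1/\gamma},\qquad \DD=\left\{x:x_0\le x<\frac1{(-\gamma)\vee0}\right\}.
\]

\begin{theorem}[Theorem 1 of \citealp{CLZ}]\label{thm:main}
Assume \eqref{soc} and \ref{A1}--\ref{A3}. For each $N$, the observations can be constructed
together with independent Brownian motions $W_n^{(1)},\dots,W_n^{(m)}$ so that the following
holds. For every $v\in((2+\eta)^{-1},1/2)$, with $z=z(x)$,
\begin{multline}\label{main1}
\max_{1\le j\le m}\sup_{x\in\DD}z^{v-1/2}\Big|\sqrt{km}\{Y_n^{(j)}(x)-z\}-\sqrt m\,W_n^{(j)}(z)\\
-\sqrt{km}\,A_0(n/k)z^{1+\gamma}\Psi(1/z)\Big|=o_P(1).
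\end{multline}
Moreover, the Brownian motion $W_N=m^{-1/2}\sum_{j=1}^mW_n^{(j)}$ satisfies
\begin{equation}\label{main2}
\sup_{x\in\DD}z^{v-1/2}\Big|\sqrt{km}\{Y_N(x)-z\}-W_N(z)-\sqrt{km}\,A_0(n/k)z^{1+\gamma}\Psi(1/z)\Big|=o_P(1).
\end{equation}
\end{theorem}

\begin{remark}
\cite{DHL} prove \eqref{main2} for all $v>0$ with some Brownian motion $W_N^*$. Our $W_N$ is a
version of $W_N^*$ for this whole range. Indeed, let $\Xi_v$ be the left side of \eqref{main2}.
Their result and the H\"older continuity of Brownian motion give $\Xi_w=O_P(1)$ for every $w>0$.
It remains to use $\Xi_{\lambda w+(1-\lambda)v}\le\Xi_w^\lambda\,\Xi_v^{1-\lambda}$ for
$0<\lambda<1$.
\end{remark}

\begin{remark}
The threshold $(2+\eta)^{-1}$ in \eqref{main1} cannot be lowered. At the normalized overall
maximum $x^*$, one of the processes $Y_n^{(j)}$ jumps by at least $1/k$, while the other terms are
continuous. When $x^*>x_0$, the left side of \eqref{main1} is therefore at least
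$\frac12m^{1-v}k^{-v}\{km\,z(x^*)\}^{v-1/2}$. By \eqref{zq} below, $km\,z(x^*)=O_P(1)$. Hence
\eqref{main1} forces $m^{1-v}k^{-v}\to0$, which fails for $v<(2+\eta)^{-1}$.
\end{remark}

The proof of Theorem \ref{thm:main} rests on the following coupling, which involves neither $F$
nor a weight.

\begin{prop}\label{prop:coupling}
Let $2\le k\le n$ and $T=n/k$. One can construct a Brownian motion $W$ together with i.i.d.\
uniform variables $V_1,\dots,V_n$ on $(0,T)$ so that, with
\[
\nu(u)=\#\{i:V_i<u\},\quad W^\circ(u)=W(u)-\frac uTW(T),\quad R(u)=\nu(u)-ku-\sqrt k\,W^\circ(u),
\]
we have, for all $p$ and all $1\le M\le T$,
\[
\Big\|\sup_{0\le u\le M}|R(u)|\Big\|_p\le C(p,M)\,k^{1/p}\log k.
\]
\end{prop}

\section{Distributed Tail Quantile Processes}\label{sec:quant}

The tail quantile process of a single sample was approximated by \cite{Drees}. In terms of the
order statistics of machine $j$ and of the oracle sample, put
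\[
Q_n^{(j)}(s)=\frac{X^{(j)}_{n-[ks],n}-b_0(n/k)}{a_0(n/k)},\qquad
Q_N(s)=\frac{X_{N-[kms],N}-b_0(n/k)}{a_0(n/k)}.
\]
With the Brownian motions of Theorem \ref{thm:main}, the approximation errors are
\begin{align*}
f_j(s)&=Q_n^{(j)}(s)-\frac{s^{-\gamma}-1}{\gamma}-\frac{s^{-\gamma-1}W_n^{(j)}(s)}{\sqrt k}-A_0(n/k)\Psi(1/s),\\
f_N(s)&=Q_N(s)-\frac{s^{-\gamma}-1}{\gamma}-\frac{s^{-\gamma-1}W_N(s)}{\sqrt{km}}-A_0(n/k)\Psi(1/s).
\end{align*}
For fixed $v\in((2+\eta)^{-1},1/2)$ and $\delta\in(0,1)$, write
\[
|f|_*=\sqrt{km}\sup_{k^{-1+\delta}\le s\le1}s^{v+1/2+\gamma}|f(s)|.
\]

\begin{theorem}\label{thm:quant}
Under the conditions of Theorem \ref{thm:main}, the construction in its proof satisfies:
\begin{enumerate}[label=(\roman*)]
\item $|f_N|_*=o_P(1)$ and $|m^{-1}\sum_{j=1}^mf_j|_*=o_P(1)$;
\item if $\eta>1$, then $\max_{1\le j\le m}|f_j|_*=o_P(1)$.
\end{enumerate}
\end{theorem}

Theorem 3 of \cite{CLZ} asserts both conclusions for all $\eta>0$. The second cannot hold in that
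generality. On the scale of counts, the empirical and quantile processes differ by a remainder of
order $k^{1/4}$, a phenomenon quantified by \cite{Kiefer}.

\begin{prop}\label{prop:neg}
Assume the conditions of Theorem \ref{thm:main} with $x_0\le0$. Suppose that $m\ge\sqrt k$ for
infinitely many $N$, as is always the case when $\eta<1$. Then no choice of Brownian motions
satisfies both \eqref{main1} and $\max_j|f_j|_*=o_P(1)$.
\end{prop}

\section{Heterogeneous subsample sizes}\label{sec:het}

Suppose now that machine $j$ holds $n_j$ observations and uses $k_j$ of them, where $n_j/k_j$ does
not depend on $j$. Let $n$ and $k$ be the averages of the $n_j$ and the $k_j$, and assume that the
ratios $n_j/n$ stay between two positive constants. Define $Y_n^{(j)}$ with $n_j,k_j$ in place of
$n,k$. The oracle process is then $Y_N=\sum_j(n_j/N)Y_n^{(j)}$. We recover Theorem 5 of
\cite{CLZ}.

\begin{corollary}\label{cor:het}
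In this setting Theorem \ref{thm:main} holds with $\sqrt{k_jm}$ in place of $\sqrt{km}$ in
\eqref{main1}, and with $W_N=\sum_j\sqrt{n_j/N}\,W_n^{(j)}$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Proposition \ref{prop:coupling} gives moment bounds where KMT give exponential ones. Nothing is
lost in Theorem \ref{thm:main}, because the strict inequalities $\eta>0$ and $v>(2+\eta)^{-1}$
leave a power of $k$ to spare. The weighted tail inequality of \citet[Proposition 1]{CLZ} is
neither used nor reproved.

We have not revisited their variants for $\gamma>0$ or their applications to particular
estimators. Proposition \ref{prop:neg} does not contradict the oracle property of those
estimators, since the remainders that obstruct the machine-wise expansion cancel in the average
in Theorem \ref{thm:quant}(i). It does show that, for $\eta<1$, a proof of that property cannot
use both machine-wise expansions with common Brownian motions.

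\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A binomial variable $\xi$ with mean $\lambda\ge1/2$ satisfies
$\|\xi-\lambda\|_p\le C_p\sqrt\lambda$, because $\E\exp\{\pm(\xi-\lambda)/\sqrt\lambda\}\le e$.
\item\label{F2} For $0<\alpha<1/2$, the $\alpha$-H\"older constant of Brownian motion on a bounded
interval has finite moments of all orders \citep[Theorem I.2.1]{RY}.
\item\label{F3} For any random variables,
$\|\max_{i\le r}|\xi_i|\|_p\le r^{1/p}\max_{i\le r}\|\xi_i\|_p$.
\end{enumerate}

\section{Coupling a binomial and a normal variable}\label{S1}

\begin{lemma}\label{lem:bin}
Let $Z$ be standard normal. For each integer $r\ge0$ there is a function $s_r$ such that $s_r(Z)$
is distributed as a sum of $r$ independent symmetric signs, and
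$\|s_r(Z)-\sqrt r\,Z\|_p\le C_p$ for all $p$. The constant does not depend on $r$.
\end{lemma}

\begin{proof}
Take $s_0=0$. For $r\ge1$, let $S$ be such a sum, $\pi_s=P(S=s)$ and $\sigma=\sqrt r$. Spread each
atom over an interval of length two, which gives the density $f(s+w)=\pi_s/2$ for
$s\in\{-r,-r+2,\dots,r\}$ and $-1\le w<1$. The identity $2s\pi_s=(r-s+2)\pi_{s-2}-(r-s)\pi_s$
telescopes to $\E(S;S>s)=(r-s)\pi_s/2$. Adding $\frac12\pi_s\int_w^1(s+y)\,dy$, we get
\begin{equation}\label{kernel}
\int_x^\infty yf(y)\,dy=\tau(x)f(x),\qquad\text{where}\quad\tau(s+w)=r-sw+\frac{1-w^2}2\ge0.
\end{equation}

Let $g$ be the increasing function for which $g(Z)$ has density $f$. It is bounded, continuous
and piecewise smooth, and $f(g)g'=\varphi$, the standard normal density. Let $s_r(t)$ be the atom
whose interval contains $g(t)$. Then $s_r(Z)$ has the law of $S$ and $|s_r-g|\le1$, so it suffices
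to bound $D(t)=g(t)-\sigma t$. By \eqref{kernel}, with $\tau$ evaluated at $g(t)$,
\[
J(t):=\int_t^\infty D\varphi=\Big(\frac{\tau}{g'}-\sigma\Big)\varphi(t).
\]
Since $D$ grows linearly and $\E D(Z)=0$, the product $D^{p-1}J$ vanishes at $\pm\infty$.
Integration by parts gives
\[
\int D^p\varphi=(p-1)\int D^{p-2}(g'-\sigma)\Big(\frac\tau{g'}-\sigma\Big)\varphi
\le(p-1)\int D^{p-2}(\sqrt\tau-\sigma)^2\varphi,
\]
where we used $g'+\tau/g'\ge2\sqrt\tau$. Now
$|\sqrt\tau-\sigma|\le|\tau-r|/\sigma\le(|s_r|+1)/\sigma$. H\"older's inequality and \ref{F1}
yield $\|D(Z)\|_p\le\sqrt{p-1}\,(\|S\|_p+1)/\sigma\le C_p$.
\end{proof}

\section{Proof of Proposition \ref{prop:coupling}}\label{S2}

\emph{Construction.} Bisect $[0,T)$ repeatedly until the pieces, called cells, have length $h$
with $1/2<kh\le1$. For an interval $I=[a,b)$ that gets bisected, with midpoint $c$, and a function
$G$, put $\Delta_IG=2G(c)-G(a)-G(b)$. Start from a Brownian motion $W$. The variables
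$Z_I=\Delta_IW/\sqrt{|I|}$ are independent and standard normal, since the Haar functions are
orthonormal.

Assign $n$ points to $[0,T)$. If $I$ has received $\nu_I$ points, pass
$\{\nu_I+s_{\nu_I}(Z_I)\}/2$ of them to its left half and the rest to its right half. The count
$\nu_I$ depends only on earlier generations, so it is independent of $Z_I$. Given the earlier
generations, the counts are thus split by independent symmetric binomial variables, exactly as
for a uniform sample. Finally, place the points independently and uniformly within their cells and
label them in random order. This produces i.i.d.\ uniform variables $V_1,\dots,V_n$.

\emph{One bisection.} Since $\Delta_I$ annihilates linear functions,
\[
\Delta_IR=\big\{s_{\nu_I}(Z_I)-\sqrt{\nu_I}\,Z_I\big\}+\big(\sqrt{\nu_I}-\sqrt{k|I|}\big)Z_I.
\]
Apply Lemma \ref{lem:bin} to the first term, conditionally on $\nu_I$. In the second term, $\nu_I$
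is binomial with mean $\lambda=k|I|\ge1$, and
$|\sqrt{\nu_I}-\sqrt\lambda|\le|\nu_I-\lambda|/\sqrt\lambda$, so \ref{F1} applies. Hence
$\|\Delta_IR\|_p\le C_p$.

\emph{Endpoints of cells.} We have $R(0)=R(T)=0$ and $R(c)=\{R(a)+R(b)+\Delta_IR\}/2$. Successive
linear interpolation shows that, at an endpoint $u$ of a cell,
\[
R(u)=\sum_{I\ni u}\frac{\operatorname{dist}(u,\partial I)}{|I|}\,\Delta_IR.
\]
The sum has at most one interval of each length $2^ih$, $i\ge1$, and each coefficient is at most
$\min(1,u/|I|)$. For $u\le M+1$, Minkowski's inequality therefore gives
\[
\|R(u)\|_p\le C_p\sum_{i\ge1}\min\Big(1,\frac{M+1}{2^ih}\Big)\le C\log k.
\]

\emph{Inside a cell.} Since $\nu$ is nondecreasing and $kh\le1$, on a cell $[a,a+h]$ we have
\[
\sup_u|R(u)|\le|R(a)|+|R(a+h)|+1+\sqrt k\,\sup_{u,u'}|W^\circ(u)-W^\circ(u')|.
\]
By Brownian scaling, the last term has $L^p$ norm at most $C\sqrt{kh}\le C$. At most $2Mk+1$ cells
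meet $[0,M]$, and \ref{F3} completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{S3}

Put $T=n/k$, $A_0=A_0(T)$, $M=z(x_0)+2$ and $\psi(u)=u^\gamma\Psi(1/u)$. Since $\rho<0$, the
function $\psi$ is bounded and uniformly continuous on $(0,M]$. We use repeatedly that, for
$0<u<T$,
\begin{equation}\label{inv}
U(T/u)>c\iff u<T\{1-F(c)\}.
\end{equation}
The next lemma is a weak form of an expansion in \cite{DHL}. We include its short proof.

\begin{lemma}\label{lem:time}
Let $y(x)=T\{1-F(a_0(T)x+b_0(T))\}$. Uniformly in $x\in\DD$, with $z=z(x)$,
\[
y(x)=z\{1+A_0\psi(z)+o(A_0)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{unif} with $\delta=-\rho$, uniformly in $0<u\le M$,
\begin{equation}\label{q}
q(u):=\frac{U(T/u)-b_0(T)}{a_0(T)}=\frac{u^{-\gamma}-1}\gamma+u^{-\gamma}w,\qquad w=A_0\{\psi(u)+o(1)\}.
\end{equation}
Hence $1+\gamma q(u)=u^{-\gamma}(1+\gamma w)>0$ and
\begin{equation}\label{zq}
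z(q(u))=u\,z(w)=u\{1-A_0\psi(u)+o(A_0)\}.
\end{equation}
By \eqref{inv}, $u<y(x)$ if and only if $z(q(u))<z$. For fixed $\varepsilon>0$, take
$u_\pm=z\{1+A_0\psi(z)\pm\varepsilon|A_0|\}$. Then \eqref{zq} gives
$z(q(u_\pm))=z\{1\pm\varepsilon|A_0|+o(A_0)\}$ uniformly in $x$. So for large $N$ we have
$u_-<y(x)\le u_+$ on all of $\DD$.
\end{proof}

Take $m$ independent copies of the coupling in Proposition \ref{prop:coupling}, with components
$V_i^{(j)}$, $W_j$, $\nu_j$, $R_j$. Set $W_n^{(j)}=W_j$ and $X_i^{(j)}=U(T/V_i^{(j)})$. By
\eqref{inv}, these observations have distribution function $F$, and $Y_n^{(j)}(x)=\nu_j(y(x))/k$.

The assumption on $v$ says that $\limsup\log m/\log k=(1+\eta)^{-1}<v/(1-v)<1$. So $m\le k$
eventually, and we can fix $\varepsilon\in(0,v)$ such that
\begin{equation}\label{rates}
k^{2\varepsilon}\,m^{1-v}k^{-v}\to0,\qquad k^{2\varepsilon}(m/k)^{1/4}\to0.
\end{equation}
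Let $H_j$ be the $(1/2-\varepsilon)$-H\"older constant of $W_j$ on $[0,M]$. Then
\begin{equation}\label{max}
\Lambda:=\max_j\Big\{H_j+\sup_{u\le M}|R_j(u)|\Big\}=O_P(k^\varepsilon),\qquad
\zeta:=\sqrt m\,\max_j\frac{|W_j(T)|}T=o_P(1).
\end{equation}
The first bound follows from Proposition \ref{prop:coupling}, \ref{F2} and \ref{F3} with
$p>2/\varepsilon$. For the second, the maximum of $m$ standard normal variables is
$O_P(\sqrt{\log m})$, and $km\log m/n\to0$ by \ref{A3}.

\emph{Step 1: uniform samples.} Let $D_j(u)=\{\nu_j(u)-ku\}/\sqrt k-W_j(u)$. We claim that
\begin{equation}\label{step1}
\max_j\sup_{0<u\le M}\sqrt m\,u^{v-1/2}|D_j(u)|=o_P(1).
\end{equation}
Put $\theta=k^{-\varepsilon}/(km)$. For $u\ge\theta$, use $D_j(u)=R_j(u)/\sqrt k-uW_j(T)/T$ to get
\[
\sqrt m\,u^{v-1/2}|D_j(u)|\le\sqrt{m/k}\;\theta^{v-1/2}\Lambda+M\zeta\le m^{1-v}k^{\varepsilon-v}\Lambda+M\zeta.
\]
Except on an event of probability at most $N\theta/T=k^{-\varepsilon}$, no machine has a point
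below $\theta$. For $u<\theta$ we then have $\nu_j(u)=0$, and so
\[
\sqrt m\,u^{v-1/2}|D_j(u)|\le\sqrt{km}\,u^{v+1/2}+\sqrt m\,u^{v-\varepsilon}\Lambda
\le(km)^{-v}+m^{1-v}k^{\varepsilon-v}\Lambda.
\]
Both bounds are $o_P(1)$ by \eqref{rates} and \eqref{max}.

\emph{Step 2: change of time.} With $y=y(x)$ and $z=z(x)$, the expression inside the absolute
value in \eqref{main1} equals
\[
\sqrt m\,D_j(y)+\sqrt{km}\{y-z-A_0z\psi(z)\}+\sqrt m\{W_j(y)-W_j(z)\}.
\]
Multiply by $z^{v-1/2}$. The first term is uniformly $o_P(1)$ by \eqref{step1}, since $y/z\to1$
uniformly. The second is uniformly $o(1)$ by Lemma \ref{lem:time} and \ref{A1}. These also give
$|y-z|\le Cz/\sqrt{km}$, so the third is at most
\[
C\sqrt m\,\Lambda z^{v-\varepsilon}(km)^{-1/4+\varepsilon/2}\le C\Lambda k^\varepsilon(m/k)^{1/4}=o_P(1).
\]
This proves \eqref{main1}. The expression inside the absolute value in \eqref{main2} is the
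average over $j$ of those in \eqref{main1}, so \eqref{main2} follows.\qed

\section{Proofs for Sections \ref{sec:quant} and \ref{sec:het}}\label{S4}

We keep the construction and notation of Section \ref{S3}, decreasing $\varepsilon$ as needed in
terms of $v$, $\eta$ and $\delta$. Let $\Gamma_i$ denote the partial sums of independent standard
exponential variables.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Note that $s^{v-1/2}\le k^{1/2-v}$ for $s\ge1/k$, and that $\sqrt m\,k^{2\varepsilon-v}\to0$ by
\eqref{rates}. Put $\kappa=\min(v,1/4)$.

\emph{Linearization.} Let $u_j(s)$ be the $([ks]+1)$th smallest of the $V_i^{(j)}$, so that
$Q_n^{(j)}(s)=q(u_j(s))$. It has the law of $T\Gamma_{[ks]+1}/\Gamma_{n+1}$. This gives the usual
bounds for uniform order statistics,
\begin{equation}\label{beta}
\|u_j(s)-s\|_p\le C\sqrt{s/k},\qquad|\E u_j(s)-s|\le C/k,\qquad1/k\le s\le1.
\end{equation}
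Since $u_j$ is constant between multiples of $1/k$, \ref{F3} shows that
$|u_j(s)-s|=O_P(k^\varepsilon)\sqrt{s/k}$ uniformly in $j$ and $s$. With $\varepsilon<\delta/2$,
it follows that $u_j(s)/s\to1$ in probability, uniformly in $j$ and $s\ge k^{-1+\delta}$. Put
\[
B_j(s)=\sqrt k\{s-u_j(s)\}-W_j^\circ(s).
\]
A Taylor expansion in \eqref{q} gives, uniformly in the same range,
\[
\sqrt k\,s^{1+\gamma}f_j(s)=B_j(s)-sW_j(T)/T+O_P(k^{2\varepsilon-1/2})+s\,o_P(\sqrt k\,A_0).
\]
By \eqref{max} and \ref{A1}, therefore,
\begin{equation}\label{lin}
\sqrt{km}\,s^{v+1/2+\gamma}f_j(s)=\sqrt m\,s^{v-1/2}B_j(s)+o_P(1).
\end{equation}
Also $|B_j(s)-B_j([ks]/k)|=O_P(k^{2\varepsilon-1/2})$ uniformly, by \eqref{max}. So it suffices to
bound the right side of \eqref{lin} on the grid $s\in\{1/k,2/k,\dots,1\}$.

\emph{The remainder.} For $s$ on the grid and $u=u_j(s)$ we have $\nu_j(u)=ks$. Hence
\begin{equation}\label{bahadur}
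B_j(s)=R_j(u)/\sqrt k+W_j^\circ(u)-W_j^\circ(s).
\end{equation}
On the event $u\le2$, Proposition \ref{prop:coupling}, \ref{F2}, \eqref{beta} and the
Cauchy--Schwarz inequality bound the $L^p$ norm of \eqref{bahadur} by
\[
Ck^{\varepsilon-1/2}+C(s/k)^{1/4-\varepsilon/2}\le Ck^\varepsilon(s/k)^{1/4}.
\]
The event $u>2$ contributes no more than this, because \eqref{beta} shows that
$\|B_j(s)\|_{2p}\le C$ and that $P(u>2)$ decays faster than any power of $k$. Thus, for every $p$,
\begin{equation}\label{Bmom}
\|s^{v-1/2}B_j(s)\|_p\le Ck^{\varepsilon-\kappa}.
\end{equation}

\emph{Part (ii).} If $\eta>1$, then $\sqrt m\,k^{-\kappa}$ is bounded by a negative power of $k$.
Apply \eqref{Bmom} and \ref{F3} to the $km$ pairs $(j,s)$, with $\varepsilon$ small and $p$ large.

\emph{The average in part (i).} The variables $B_j(s)$, $1\le j\le m$, are i.i.d., and
$|\E B_j(s)|\le C/\sqrt k$ by \eqref{beta}. The Marcinkiewicz--Zygmund inequality gives
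$\|\sum_{j\le m}\xi_j\|_p\le C_p\sqrt m\,\|\xi_1\|_p$ for centered i.i.d.\ variables. Together with
\eqref{Bmom}, this yields
\[
\Big\|m^{-1/2}\sum_{j=1}^ms^{v-1/2}B_j(s)\Big\|_p\le C\sqrt m\,k^{-v}+Ck^{\varepsilon-\kappa}.
\]
The right side is bounded by a negative power of $k$ that does not depend on $p$. Apply \ref{F3}
to the $k$ grid points and use \eqref{lin}.

\emph{The oracle process in part (i).} Pool the $N$ points, and put $l=km$. The pooled counting
function is $lu+\sqrt l\,W_N^\circ(u)+\sum_jR_j(u)$. Let $u=u_N(s)$ be the $([ls]+1)$th smallest
point. The linearization above, with $(N,l)$ in place of $(n,k)$, gives
$|u-s|=O_P(k^\varepsilon)\sqrt{s/l}$ and
\[
\sqrt l\,s^{v+1/2+\gamma}f_N(s)=s^{v-1/2}\{\sqrt l(s-u)-W_N^\circ(s)\}+o_P(1),
\]
uniformly in $k^{-1+\delta}\le s\le1$. The counting function equals $[ls]$ at $u$. So with
probability tending to one, the first term on the right is bounded in absolute value by
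\[
k^{1/2-v}\,\frac{m\Lambda+1}{\sqrt l}+s^{v-1/2}|W_N^\circ(u)-W_N^\circ(s)|
=O_P(\sqrt m\,k^{\varepsilon-v})+O_P(k^{2\varepsilon-\kappa})=o_P(1),
\]
where we applied \ref{F2} to $W_N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:neg}]
Pass to a subsequence on which $m\ge\sqrt k$, and suppose that both approximations hold. Take
$j=1$, $x=0$ and $s=1$, and subtract one from the other. The Brownian and bias terms cancel,
leaving
\[
\sqrt{km}\,\{Y_n^{(1)}(0)-1-Q_n^{(1)}(1)\}=o_P(1).
\]
This concerns only the law of the sample, so it also holds in our construction. Put
$d=k-\nu_1(1)$ and $u=u_1(1)$. By \eqref{main1} and \eqref{step1}, and by \eqref{lin},
respectively,
\begin{align*}
\sqrt{km}\,\{Y_n^{(1)}(0)-1-A_0\Psi(1)\}&=-\sqrt{m/k}\;d+o_P(1),\\
\sqrt{km}\,\{Q_n^{(1)}(1)-A_0\Psi(1)\}&=\sqrt{km}\,(1-u)+o_P(1).
\end{align*}
Since $\sqrt{m/k}\ge k^{-1/4}$, we conclude that $k(u-1)-d=o_P(k^{1/4})$.

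By the central limit theorem, the probability that $\sqrt k\le d\le2\sqrt k$ has a positive limit.
Given such a value of $d$, the point $u$ is the $(d+1)$th smallest of $n-k+d$ independent uniform
points on $(1,T)$. So $k(u-1)$ has the conditional law of
\[
(n-k)\,\Gamma_{d+1}/\Gamma_{n-k+d+1}=\Gamma_{d+1}+O_P(\sqrt{k/n}),
\]
uniformly in these $d$. Hence $\{k(u-1)-d\}/\sqrt d$ is conditionally asymptotically standard
normal. As $\sqrt d\ge k^{1/4}$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:het}]
Apply Proposition \ref{prop:coupling} with $(n_j,k_j)$ on machine $j$. The number $T$ and the
function $y$ are common to all machines, and $k_j/k$ stays between two positive constants. The
bounds in Section \ref{S3} therefore change only by constant factors, which gives \eqref{main1}.
The error in \eqref{main2} is a linear combination of the errors in \eqref{main1} with
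coefficients $\sqrt{n_j/(Nm)}$. By the Cauchy--Schwarz inequality, these sum to at most one.
\end{proof}

\end{document}
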